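# Sharing Updates Across Depth: When Gradient Descent Learns Internal Features in Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

When residual branches are scaled by $1/\sqrt L$, the residual stream stays diverse across layers, but the weights inside each block stop learning as the depth $L$ grows. Raising their learning rate destabilizes training, and existing remedies change the gradient, the scaling, the shape or the initialization. We prove that it suffices to change how the exact gradients are combined across layers. We precondition the inner weights by a positive semidefinite $L\times L$ matrix $P$ and analyze the infinite-width dynamics uniformly in depth. For every $P$ with unit diagonal, any fixed number of steps is stable, and internal features move by order one *if and only if* the effective rank of $P$ stays bounded. In particular, summing gradients over depth restores internal learning in every layer, with a depth-independent step size and descent rate, while the residual stream stays Brownian. No choice of layerwise learning rates achieves this. With tied initial query and key matrices, the same rule learns non-uniform attention at arbitrarily large depth.

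## 1. Introduction

Depth-$\mu$P scales residual branches by $L^{-1/2}$. The residual stream then resembles a Brownian path in depth, a property called feature diversity (Yang et al., 2024; Bordelon et al., 2024b). If a block has two layers, however, its first layer freezes as $L\to\infty$. In Transformers, the MLP features and values freeze, and attention becomes uniform (Bordelon et al., 2024a). Scaling by $1/L$ unfreezes them but removes the Brownian component (Dey et al., 2025; Chizat, 2025).

Anonymous (2026) explains the conflict by splitting each feature update into Gaussian, learning and interaction terms. An inner learning rate of order $\sqrt L$ restores the learning term but makes the interaction term explode. That paper removes the interaction by backpropagating through independent weights, and reports that the resulting gradient mismatch costs performance. This leaves a basic question: can a true gradient method learn internal features under $L^{-1/2}$ scaling?

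We answer it for methods that combine the inner gradients of different layers through a positive semidefinite matrix $P$. Our contributions are as follows.

- **Stability depends only on the diagonal.** If $P_{\ell\ell}\le1$, features and gradients are bounded uniformly in $L$ after any fixed number of steps (Theorem 3.1). This holds even when every inner matrix moves by order one.

- **An exact criterion for internal learning.** For unit-diagonal $P$, internal learning survives as $L\to\infty$ exactly when $\operatorname{tr}P/\|P\|$ stays bounded (Theorem 3.2). Linearly stable descent with layerwise learning rates needs $\Omega(L)$ steps to move the internal features (Theorem 4.1).

- **A remedy with exact gradients.** Shared updates give descent, feature diversity and order-one internal learning together (Theorem 3.3). They can also produce non-uniform attention (Theorem 3.4).

*Table 1.* Training the inner weights under $L^{-1/2}$ scaling. The first three columns are the rules studied by Anonymous (2026).

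| | Plain | Rate $\sqrt L$ | Decoupled | Shared |
|---|---|---|---|---|
| Exact gradients | Yes | Yes | No | Yes |
| Stable in depth | Yes | No | Yes | Yes |
| Internal update | $L^{-1/2}$ | $1$ | $1$ | $1$ |

## 2. Warm-Up: One Shared Step in a Two-Layer ResNet

Consider $h_\ell=h_{\ell-1}+L^{-1/2}W_\ell\phi(U_\ell h_{\ell-1})$. Let $\Gamma_m$ be the negative loss gradient with respect to $U_m$ at initialization. At infinite width, the $\Gamma_m$ are mutually orthogonal and have norm of order $L^{-1/2}$ (Lemma D.1). Update $U_\ell$ by $B_\ell=\eta\sum_mP_{\ell m}\Gamma_m$. Then

$$
\underbrace{|B_\ell|^2\asymp\frac{\eta^2}{L}\sum_mP_{\ell m}^2}_{\text{internal learning}},
\qquad
\underbrace{\sum_\ell\langle\Gamma_\ell,B_\ell\rangle\asymp\frac{\eta}{L}\operatorname{tr}P}_{\text{first-order effect on the loss}} .
$$

The second quantity is the accumulated effect of the interaction term. For $P=\sqrt L\,I$, the first quantity is of order one and the second diverges. For the all-ones matrix, both are of order one. Each layer receives its own gradient at the usual rate, which supplies the descent. It also receives $L-1$ orthogonal gradients, which supply the displacement.

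This calculation does not establish stability. The updates are of order one, so the blocks cannot be linearized. The updates also depend on every $W_\ell$, so the cancellation among $L$ branches of size $L^{-1/2}$ could fail. Our main technical result is that the cancellation survives *every* shared update of bounded norm, however it depends on the initialization.

## 3. Internal Learning in Deep Transformers

**Model.** Equip $\mathbb R^N$ with $\langle u,v\rangle=u^\top v/N$, and let $u\otimes v$ be the operator $h\mapsto\langle v,h\rangle u$. We write $|\cdot|$ for vector and Hilbert–Schmidt norms, and $\|\cdot\|$ for the operator norm. For tokens $\xi_1,\dots,\xi_S\in\mathbb R^d$, set $h_{0,s}=E\xi_s$ and

$$
x_{\ell,s}=U_\ell h_{\ell-1,s},\qquad
o_{\ell,s}=\sum_t a_{\ell,st}\,\phi_\ell(x_{\ell,t}),\qquad
h_{\ell,s}=h_{\ell-1,s}+L^{-1/2}W_\ell o_{\ell,s}. \tag{1}
$$

The output is $f=\langle w,h_{L,1}\rangle$. There are two types of sublayer.

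- In an *MLP sublayer*, $\phi_\ell=\phi$ and $a_\ell=I$.
- In an *attention sublayer*, $\phi_\ell=\mathrm{id}$, $U_\ell$ is the value matrix, and $a_\ell$ is the row-wise softmax of $b_{\ell,st}=\langle Q_\ell h_{\ell-1,s},K_\ell h_{\ell-1,t}\rangle$.

The *ResNet* has only MLP sublayers. The *Transformer* alternates the two types, with $L$ even. Our results cover both unless stated otherwise. The entries of $U_\ell,W_\ell,Q_\ell,K_\ell$ start as $\mathcal N(0,1/N)$ and those of $E,w$ as $\mathcal N(0,1)$, all independently. A superscript $0$ denotes initialization.

**Training.** The loss is $\mathcal L=\frac12\sum_{i\le n}(f_i-y_i)^2$ on inputs $\xi^1,\dots,\xi^n$. Gradients are taken in the inner products above, which reproduces the depth-$\mu$P learning rates. The weights $E,w,W_\ell$ take ordinary gradient steps of size $\eta$, and

$$
U_\ell\leftarrow U_\ell-\eta\sum_{m=1}^LP_{\ell m}\nabla_{U_m}\mathcal L,\qquad P\succeq0,\quad P\neq0. \tag{2}
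$$

The matrices $Q_\ell,K_\ell$ follow (2) with $\lambda P$ in place of $P$, for a constant $\lambda>0$.

Let $p_\ell$ be the rows of $P^{1/2}$. Write $U_\ell=U_\ell^0+B_\ell$ with $B_\ell=\sum_mp_{\ell m}\Theta_m$, and do the same for $Q_\ell,K_\ell$ with $\sqrt\lambda\,p_\ell$. Training is then ordinary gradient descent from $\theta=0$ in the variable

$$
\theta=\big(\Delta E,\ \Delta w,\ (\Delta W_\ell)_\ell,\ \Theta,\ \Theta^Q,\ \Theta^K\big).
$$

The *effective rank* of $P$ is $r_{\rm eff}(P)=\operatorname{tr}P/\|P\|$. For a partition of the sublayers into $g$ equal groups, let $J_g$ have entry $1$ within a group and $0$ otherwise. Then $r_{\rm eff}(J_g)=g$, and $J_L=I$ is plain gradient descent. *Full sharing*, written $J$, groups the sublayers by type.

We measure the internal learning due to a layer's own weights after $k$ steps by

$$
\mathcal D_\ell(k)^2=\sum_{i,s}\big|B_\ell^{(k)}h^{0}_{\ell-1,s}(\xi^i)\big|^2,
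\qquad
\mathcal D(k)^2=\frac1L\sum_\ell\mathcal D_\ell(k)^2 .
$$

All statements concern the limit $N\to\infty$ at fixed $L$, which exists almost surely for each $k$ (Appendix A). Constants $c,C>0$, including those in $\asymp$, may depend on $\phi$, $\lambda$, the inputs and any quantities declared fixed. They never depend on $L$ or $P$.

**Assumption 1.** The activation $\phi$ is not affine, and $\phi'$ is bounded and Lipschitz.

**Assumption 2.** The first tokens $\xi_1^1,\dots,\xi_1^n$ are nonzero and pairwise non-parallel. For the Transformer, the token means $\bar\xi^1,\dots,\bar\xi^n$ are also linearly independent.

Assumption 1 covers GELU, SiLU and tanh. Both assumptions are in force throughout, except that Theorem 3.1 needs only the first.

### 3.1. Stability at every depth

**Theorem 3.1.** *Suppose $P_{\ell\ell}\le1$ for all $\ell$, and fix $R$. Whenever $|\theta|\le R$, all forward variables in (1) and all backward variables in (4) have norm at most $C$, and*

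$$
|\nabla_\theta f(\theta)|\le C,\qquad |\nabla_\theta f(\theta)-\nabla_\theta f(0)|\le C|\theta|^{1/2}.
$$

*Consequently, for any fixed $\eta$, $y$ and $k$, all features and gradients in the first $k$ steps are bounded uniformly in $L$ and $P$.*

For $P=I$, this ball lets a typical $U_\ell$ move by only $O(L^{-1/2})$. For $P=J$, it lets every $U_\ell$ move by order one.

### 3.2. The effective rank decides internal learning

**Theorem 3.2.**

1. *For all $P$, $\eta$, $y$ and $\ell$,*
$$
\mathcal D_\ell(1)^2\asymp\frac{\eta^2|y|^2}{L}\sum_mP_{\ell m}^2 .
$$

2. *Fix $\eta>0$, $y\ne0$ and $k\ge1$. For every $P$ with unit diagonal,*
$$
\frac{c}{r_{\rm eff}(P)}\le\max_{j\le k}\mathcal D(j)\le\frac{C}{\sqrt{r_{\rm eff}(P)}} .
$$
*Thus internal learning stays bounded away from zero as $L\to\infty$ if and only if $r_{\rm eff}(P)$ stays bounded.*

3. *Fix $\eta>0$ and $y\ne0$, and let $P=J$. Every MLP sublayer has a training feature $h=h^0_{\ell-1,s}(\xi^i)$ with*
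$$
\big|\phi(U_\ell^{(1)}h)-\phi(U_\ell^0h)-\phi'(U_\ell^0h)B_\ell^{(1)}h\big|\ge c .
$$

Part 3 shows that these layers do not approach their linearizations. This is the kind of laziness that led Dey et al. (2025) to prefer $1/L$ scaling.

### 3.3. Descent, diversity and internal learning together

**Theorem 3.3.** *There are $\eta_0,\varepsilon_0>0$, independent of $L$, $P$ and $y$, with the following property. Let $P$ have unit diagonal and let $\eta\le\eta_0$. At every step $k\ge1$ for which $\rho_k:=|y|\min(k\eta,1)\le\varepsilon_0$:*

1. *$\mathcal L(\theta_k)\le(1-c\eta)\,\mathcal L(\theta_{k-1})$.*
2. *$|h_{m,1}-h_{\ell,1}|^2\asymp(m-\ell)/L$ for all $\ell<m$ and every training input.*
3. *If $P=J_g$, then $\mathcal D(k)\asymp\rho_k/\sqrt g$. If $P=J$, then $\mathcal D_\ell(k)\asymp\rho_k$ in every sublayer.*

For arbitrary labels, the theorem covers an initial phase whose length does not depend on depth. For $|y|\le\varepsilon_0$, it covers all of training. Full sharing then drives the loss to zero at a depth-independent geometric rate, and every sublayer keeps an internal update of order $|y|$. Any labels can be brought into this range by a depth-independent output multiplier and the corresponding step size.

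### 3.4. Attention need not be uniform

For attention we make two changes to the initialization. We tie $Q_\ell^0=Q^0$ and $K_\ell^0=K^0$ across depth, which leaves the initial infinite-width residual stream unchanged and the initial attention uniform. We also set $w^0=0$. Let $\bar h$ denote the mean over tokens, and put

$$
\nu_{\ell,t}=\langle\bar h^0_\ell,\ h^0_{\ell,t}-\bar h^0_\ell\rangle .
$$

**Theorem 3.4.** *Train this Transformer with $P=J$ on one input with label $y>0$. Suppose $\liminf_{L\to\infty}|\nu_L|>0$, which holds, for example, for two nonzero tokens of different norms. There are constants $c,\eta_0,\varepsilon_0,\lambda_0,L_0>0$, independent of $\lambda$, with the following property. If $L\ge L_0$, $\eta\le\eta_0$, $\lambda\ge\lambda_0$ and $\lambda\eta^2y^2\le\varepsilon_0$, then after two steps at least $cL$ attention sublayers satisfy*

$$
\max_{s,t}\,|a_{\ell,st}-1/S|\ge c\,\lambda\eta^2y^2 .
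$$

## 4. Design Tradeoffs Revealed by the Effective Rank

### 4.1. Layerwise learning rates cannot replace sharing

We now drop all restrictions on the diagonal and on the number of steps.

**Theorem 4.1.** *There is $\kappa>0$, independent of $L$, such that the following hold for every $P$.*

1. *If $\eta\operatorname{tr}P>2L/\kappa$, training is linearly unstable: for each nonzero label vector, the first step increases the loss on all sufficiently small nonzero multiples of it.*

2. *If $\eta\operatorname{tr}P\le2L/\kappa$, and each of the first $k$ steps decreases the loss by at least $\frac\eta2|\nabla_\theta\mathcal L|^2$, then*
$$
\mathcal D(k)\le C|y|\sqrt{k/r_{\rm eff}(P)} .
$$
*If $P$ is also diagonal, then $L^{-1}\sum_\ell\mathcal D_\ell(k)\le C|y|\sqrt{k/L}$.*

Stable descent therefore needs $\Omega(r_{\rm eff}(P))$ steps to move internal features by order one. With any layerwise learning rates, it needs $\Omega(L)$ steps to move those of a typical layer.

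### 4.2. Local smoothing and gradient alignment

If a unit-diagonal $P$ couples only sublayers within distance $b$, then $\|P\|\le2b+1$. Theorem 3.2 gives $\mathcal D(k)\le C\sqrt{(b+1)/L}$. A smoothing window must therefore cover a constant fraction of the network.

Under full sharing, Lemma D.1 shows that the first update of $U_\ell$ has cosine of order $L^{-1/2}$ with its own negative gradient. This small alignment gives exactly the first-order descent of plain gradient descent. With independent backward weights the cosine is zero, and the contribution of $U_\ell$ to first-order descent is lost.

## 5. Conclusion

Under $L^{-1/2}$ scaling, internal learning collapses because each layer is updated from its own gradient alone. Among unit-diagonal preconditioners across depth, it survives exactly when the effective rank is bounded.

The results have limits. Width tends to infinity first, and the model has one head and no normalization. Convergence to zero loss requires small labels, and Theorem 3.4 uses a modified initialization. We prove bounds uniform in depth, but not convergence of the dynamics as $L\to\infty$. We make no claim about generalization or empirical performance.

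## A. The Infinite-Width Model

We use the Master Theorem of Yang & Hu (2021, Theorem 7.4). Consider a finite program that starts from vectors with i.i.d. Gaussian coordinates and independent matrices with i.i.d. $\mathcal N(0,1/N)$ entries. It may multiply by these matrices or their transposes, apply coordinatewise pseudo-Lipschitz maps with scalar parameters, and average coordinates.

The theorem says that coordinate averages of pseudo-Lipschitz functions converge almost surely to expectations over random variables $Z$. Coordinatewise maps act directly on the $Z$, and

$$
Z^{Wx}=\hat Z^{Wx}+\sum_iZ^{g_i}\,\mathbb E\big[\partial Z^x/\partial\hat Z^{W^\top g_i}\big],
$$

where the sum runs over earlier products $W^\top g_i$. The same rule holds with $W$ and $W^\top$ exchanged. The $\hat Z^{Wx}$ are centered and jointly Gaussian, with covariances $\mathbb E[Z^xZ^{x'}]$. Families belonging to different matrices, or to a matrix and its transpose, are independent of each other and of the initial vectors.

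**Operators.** Stream vectors ($h,\delta h,w$) will lie in $\mathcal H=\ell^2$. Internal vectors will lie in $L^2=L^2(\Omega)$, where $\Omega$ carries countably many independent standard Gaussians. An *isonormal map* is an isometry $\mathcal H\to L^2$ of the form $v\mapsto\sum_iv_i\gamma_i$, with the $\gamma_i$ independent standard Gaussians.

Choose independent isonormal maps $G_\ell,D_\ell$. Choose isometries $F_\ell,\tilde F_\ell:L^2\to\mathcal H$ and $E^0:\mathbb R^d\to\mathcal H$ with mutually orthogonal ranges, and a unit vector $w^0$ orthogonal to all these ranges. Set

$$
W^0_\ell=F_\ell+D_\ell^*,\qquad U_\ell^0=G_\ell+\tilde F_\ell^* . \tag{3}
$$

Define each distinct $Q_\ell^0$ and $K_\ell^0$ like $U_\ell^0$, using new maps. For a zero readout, put $w^0=0$.

**Backpropagation.** Starting from $\delta h_{L,s}=\mathbf 1_{s=1}w$, define

$$
\begin{aligned}
\delta o_{\ell,s}&=W_\ell^*\delta h_{\ell,s},\qquad
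\delta x_{\ell,t}=\phi_\ell'(x_{\ell,t})\sum_sa_{\ell,st}\,\delta o_{\ell,s},\\
\delta b_{\ell,st}&=a_{\ell,st}\langle\delta o_{\ell,s},x_{\ell,t}-o_{\ell,s}\rangle\quad\text{(zero in MLP sublayers)},\\
\delta q_{\ell,s}&=\sum_t\delta b_{\ell,st}K_\ell h_{\ell-1,t},\qquad
\delta k_{\ell,t}=\sum_s\delta b_{\ell,st}Q_\ell h_{\ell-1,s},\\
\delta h_{\ell-1}&=\delta h_\ell+L^{-1/2}\big(U_\ell^*\delta x_\ell+Q_\ell^*\delta q_\ell+K_\ell^*\delta k_\ell\big).
\end{aligned}\tag{4}
$$

The gradients are $\nabla_wf=h_{L,1}$, $\nabla_Ef=\sum_s\delta h_{0,s}\otimes\xi_s$,

$$
\nabla_{W_\ell}f=L^{-1/2}\sum_s\delta h_{\ell,s}\otimes o_{\ell,s},\qquad
\nabla_{U_\ell}f=L^{-1/2}\sum_s\delta x_{\ell,s}\otimes h_{\ell-1,s},
$$

and likewise for $Q_\ell,K_\ell$ with $\delta q,\delta k$ in place of $\delta x$.

**Proposition A.1.** *Fix $L$, $P$ and the number of steps. Every inner product between two stream vectors, or between two internal vectors, converges almost surely as $N\to\infty$. Its limit is obtained by running (1), (2) and (4) with the operators (3).*

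*Proof.* Weight updates are finite sums of rank-one operators, so training is a program of the stated kind. We match it with the operator model by induction along the program.

Stream vectors are only combined linearly. Their limits are therefore jointly Gaussian, and we identify them with vectors in $\mathcal H$ through their covariances. Identify $\hat Z^{W_\ell x}$ with $F_\ell x$ and $\hat Z^{W_\ell^\top g}$ with $D_\ell g$. This gives the required covariances and independence.

An internal vector has the form $x=\Phi(D_\ell g_1,D_\ell g_2,\dots)$, where $\Phi$ may also depend on variables independent of $D_\ell$. Gaussian integration by parts gives $D_\ell^*x=\sum_ig_i\,\mathbb E\,\partial_i\Phi$. This is the correction term for $W_\ell x$.

A stream vector $g$ equals $\sum_i\alpha_iF_\ell x_i$ plus a vector orthogonal to the range of $F_\ell$. Hence $F_\ell^*g=\sum_i\alpha_ix_i$, which is the correction term for $W_\ell^\top g$. The other matrices are treated in the same way. ∎

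The map $x\mapsto\phi(x)$ is Lipschitz and Gateaux differentiable on $L^2$, hence Hadamard differentiable. By the chain rule, the formulas above give the true gradient of the limiting $f$. In particular, the mean value theorem applies along segments.

For $h\in\mathcal H$, write $p_\ell h=(p_{\ell m}h)_m\in\mathcal H^L$. The Hilbert–Schmidt operator $\Theta:\mathcal H^L\to L^2$ corresponds to an $\mathcal H^L$-valued random vector $\vartheta$ with $\mathbb E|\vartheta|^2=|\Theta|^2$. We have

$$
B_\ell h=\langle\vartheta,p_\ell h\rangle,\qquad
|B_\ell|^2\le P_{\ell\ell}|\Theta|^2,\qquad
\sum_\ell|B_\ell|^2\le\|P\|\,|\Theta|^2. \tag{5}
$$

Stream vectors and attention scores are deterministic in this model. We write $\mathcal G=\sigma(G_1,\dots,G_L)$, and $\|\cdot\|_q$ for the $L^q(\Omega)$ norm.

## B. Two Lemmas

We use two standard facts (Vershynin, 2018, Theorems 7.2.11 and 5.2.2).

- *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(X_v-X_{v'})^2\le\mathbb E(Y_v-Y_{v'})^2$ for all $v,v'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
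- *Gaussian concentration.* A $\Lambda$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\|\Phi-\mathbb E\Phi\|_4\le C\Lambda$.

The first lemma supplies the cancellation discussed in Section 2.

**Lemma B.1.** *Let $\gamma_1,\dots,\gamma_L$ be independent standard Gaussians, independent of $\mathcal G$. Let $z_\ell$ be $\mathcal G$-measurable, let $\psi_\ell$ be $1$-Lipschitz, and let $e_\ell,e_\ell'$ be deterministic vectors in Hilbert spaces. Put*

$$
\Delta_\ell(v)=\psi_\ell(z_\ell+\langle v,e_\ell\rangle)-\psi_\ell(z_\ell).
$$

*Let $\vartheta$ be any random vector with $\|\vartheta\|_2\le r$, with no independence assumed. The following hold with an absolute constant $C$.*

*(a) For $\mathcal G$-measurable scalars $\alpha_\ell$,*
$$
\mathbb E\Big|L^{-1/2}\sum_\ell\gamma_\ell\alpha_\ell\Delta_\ell(\vartheta)\Big|
\le Cr\Big(L^{-1}\sum_\ell\|\alpha_\ell\|_4^2\,|e_\ell|^2\Big)^{1/2}.
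$$

*(b) If $|\psi_\ell|\le1$ and $|e_\ell|\le1$, then*
$$
\Big\|L^{-1/2}\sum_\ell\gamma_\ell\Delta_\ell(\vartheta)e_\ell'\Big\|_2
\le C(r+r^{1/2})\Big(L^{-1}\sum_\ell|e'_\ell|^2\Big)^{1/2}.
$$

*Proof.* We may assume $r>0$. Let $t_j=2^jr$, $\Omega_0=\{|\vartheta|\le r\}$, and $\Omega_j=\{t_{j-1}<|\vartheta|\le t_j\}$ for $j\ge1$. Markov's inequality gives $\mathbb P(\Omega_j)\le4^{1-j}$.

(a) Put
$$
X_v=L^{-1/2}\sum_\ell\gamma_\ell\alpha_\ell\Delta_\ell(v),\qquad
M(t)=\sup_{|v|\le t}|X_v|,\qquad
\sigma^2=L^{-1}\sum_\ell\alpha_\ell^2|e_\ell|^2 .
$$
Conditionally on $\mathcal G$, compare $X_v$ with $Y_v=L^{-1/2}\sum_\ell\gamma_\ell\alpha_\ell\langle v,e_\ell\rangle$. Since $X_0=0$, Sudakov–Fernique applied to $\pm X$ gives $\mathbb E[M(t)\mid\mathcal G]\le2t\sigma$. Also, $M(t)$ is $t\sigma$-Lipschitz in $\gamma$, so $\|M(t)\|_4\le Ct\|\sigma\|_4$. By Hölder's inequality,

$$
\mathbb E|X_\vartheta|\le\sum_j\|M(t_j)\|_4\,\mathbb P(\Omega_j)^{3/4}\le Cr\|\sigma\|_4\sum_j2^{-j/2}.
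$$

Finally, $\|\sigma\|_4^2\le L^{-1}\sum_\ell\|\alpha_\ell\|_4^2|e_\ell|^2$ by Minkowski's inequality.

(b) Now put $\sigma^2=L^{-1}\sum_\ell|e'_\ell|^2$ and

$$
M(t)=\sup_{|v|\le t,\ |v'|\le1}L^{-1/2}\sum_\ell\gamma_\ell\Delta_\ell(v)\langle v',e_\ell'\rangle .
$$

Since $|\Delta_\ell(v)|\le\min(t,2)$, the increments of this process are dominated by those of

$$
\sqrt{2/L}\,\sum_\ell\big(\gamma'_\ell\,|e'_\ell|\langle v,e_\ell\rangle+t\,\gamma''_\ell\langle v',e'_\ell\rangle\big),
$$

where $\gamma',\gamma''$ are independent standard Gaussian vectors. Hence $\mathbb E[M(t)\mid\mathcal G]\le3t\sigma$. Moreover, $M(t)$ is $\sigma\min(t,2)$-Lipschitz in $\gamma$, so $\|(M(t)-3t\sigma)_+\|_4\le C\sigma\min(t,2)$.

On $\Omega_j$, the sum in (b) has norm at most $3\sigma(r+2|\vartheta|)+(M(t_j)-3t_j\sigma)_+$. Its $L^2$ norm is therefore at most

$$
9\sigma r+C\sigma\sum_j\min(2^jr,2)\,2^{-j/2}\le C\sigma(r+r^{1/2}).\qquad∎
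$$

For a sequence $Y$, define $[Y]_m=\big(L^{-1}\sum_{0\le j<m}|Y_j|^2\big)^{1/2}$.

**Lemma B.2.** *(a) If $0\le Y_m\le\alpha+\beta[Y]_m$ for $0\le m\le L$, then $Y_m\le\sqrt2\,e^{\beta^2}\alpha$.*

*(b) Let $F_\ell$ be isometries with mutually orthogonal ranges. Put $u_\ell=F_\ell^*\sum_{0\le j<\ell}d_j$ and $V_m=\sum_{0\le j\le m}|d_j|$. Then*

$$
\sum_{\ell\le m}|u_\ell|^2\le V_m^2,\qquad
L^{-1/2}\sum_{\ell\le m}|u_\ell|\le\big(V_m[V]_m\big)^{1/2}.
$$

*Proof.* For (a), square the hypothesis and apply the discrete Gronwall inequality.

For (b), Bessel's inequality gives $\sum_\ell|F_\ell^*d_j|^2\le|d_j|^2$. The first bound follows by Minkowski's inequality. For the second, apply Cauchy–Schwarz twice:

$$
L^{-1/2}\sum_{\ell\le m}|u_\ell|
\le\sum_{j<m}|d_j|\sqrt{\frac{m-j}{L}}
\le\Big(V_m\cdot\frac1L\sum_{j<m}V_j\Big)^{1/2}.
$$

The last average is at most $[V]_m$. ∎

## C. Proof of Theorem 3.1

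Let $r=|\theta|\le R$, and let $r_0\le r$ be the norm of $(\Delta E,(\Delta W_\ell)_\ell,\Theta)$. Every weight operator has norm at most $C$ and lies within $Cr$ of its initial value. When the token index is omitted, norms are Euclidean over tokens. Lemma B.1 is applied one token at a time, after rescaling by constants.

The proof uses only norm bounds on $Q_\ell^0,K_\ell^0$, and it allows $w^0=0$. It therefore also applies in the setting of Theorem 3.4.

### C.1. Forward pass

By (3), $h_m=\hat h_m+\sum_{j\le m}d_j$, where $d_0=\Delta E\,\xi$ and

$$
\hat h_m=\underbrace{E^0\xi+L^{-1/2}\sum_{j\le m}F_jo_j}_{\text{Gaussian}},\qquad
d_j=\underbrace{L^{-1/2}\Delta W_jo_j}_{\text{learning}}+\underbrace{L^{-1/2}D_j^*o_j}_{\text{interaction}}\quad(j\ge1).
$$

Since $\tilde F_\ell^*\hat h_m=0$,

$$
x_\ell=z_\ell+u_\ell+\langle\vartheta,p_\ell h_{\ell-1}\rangle,\qquad
z_\ell=G_\ell h_{\ell-1},\qquad
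u_\ell=\tilde F_\ell^*\sum_{j<\ell}d_j .
$$

Fix a token. Choose unit vectors $v_\ell$ such that $|D_\ell^*\phi_\ell(x_\ell)|=\mathbb E[\gamma_\ell\phi_\ell(x_\ell)]$ with $\gamma_\ell=D_\ell v_\ell$. Deleting $u_\ell$ from $x_\ell$ changes this expectation by at most $C|u_\ell|$. Independence gives $\mathbb E[\gamma_\ell\phi_\ell(z_\ell)]=0$. Hence Lemma B.1(a) yields, for any numbers $\omega_\ell\ge0$,

$$
\sum_\ell\omega_\ell|D_\ell^*\phi_\ell(x_\ell)|
\le C\sum_\ell\omega_\ell|u_\ell|+Cr_0\Big(\sum_\ell\omega_\ell^2|h_{\ell-1}|^2\Big)^{1/2}. \tag{6}
$$

Attention scores lie in $[0,1]$, so $|o_j|\le C(1+|h_{j-1}|)$ and $|D_j^*o_j|\le C|D_j^*\phi_j(x_j)|$. Put $V_m=\sum_{j\le m}|d_j|$. Bound the learning terms by Cauchy–Schwarz. Bound the interaction terms by (6) with $\omega_\ell=L^{-1/2}\mathbf 1_{\ell\le m}$, followed by Lemma B.2(b). This gives

$$
V_m\le Cr_0(1+[h]_m)+C(V_m[V]_m)^{1/2}.
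$$

Young's inequality absorbs $V_m$ on the right. Together with the orthogonality of the ranges of the $F_j$, we obtain

$$
V_m\le Cr_0(1+[h]_m)+C[V]_m,\qquad |h_m|\le C(1+[h]_m)+V_m .
$$

Lemma B.2(a), applied to $|h_m|+V_m$, gives $|h_m|\le C$. Applied again to $V_m$, it gives $V_L\le Cr_0$. Now use Lemma B.2(b), and then (6) with $\omega_\ell=|D_\ell^*\phi_\ell(x_\ell)|$, to get

$$
V_L^2+\sum_\ell|u_\ell|^2+\sum_\ell|D_\ell^*\phi_\ell(x_\ell)|^2+L\sum_{\ell\ge1}|d_\ell|^2\le Cr_0^2. \tag{7}
$$

All forward variables are now bounded. Since $\phi_\ell$ and the softmax are Lipschitz, each of $x_\ell,a_\ell,o_\ell$ lies within $C(r+|h_{\ell-1}-h^0_{\ell-1}|)$ of its initial value. Orthogonality then gives $|h_m-h_m^0|\le Cr+C[h-h^0]_m$. By Lemma B.2(a),

$$
|h_\ell-h_\ell^0|+|x_\ell-x_\ell^0|+|a_\ell-a_\ell^0|+|o_\ell-o_\ell^0|\le Cr. \tag{8}
$$

Finally, we absorb the $u_\ell$ into the random vector. For a fixed token, let $\vartheta'=(\vartheta,u_1,\dots,u_L)$ and $e_\ell=(p_\ell h_{\ell-1},\epsilon_\ell)$, where $\epsilon_\ell$ is the standard basis of $\mathbb R^L$. By (7),

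$$
x_\ell=z_\ell+\langle\vartheta',e_\ell\rangle,\qquad\|\vartheta'\|_2\le Cr,\qquad|e_\ell|\le C. \tag{9}
$$

### C.2. Backward pass

Write $[Y]^m=\big(L^{-1}\sum_{m<j\le L}|Y_j|^2\big)^{1/2}$. We use Lemma B.2 with the order of the layers reversed. By (3) and (4),

$$
\delta h_m=\mathbf 1_{s=1}w^0+L^{-1/2}\sum_{j>m}\tilde F_j\delta x_j+\sum_{j=m+1}^{L+1}\tilde d_j, \tag{10}
$$

where $\tilde d_{L+1}=\mathbf 1_{s=1}\Delta w$ and, for $j\le L$,

$$
\tilde d_j=L^{-1/2}\big((G_j+B_j)^*\delta x_j+Q_j^*\delta q_j+K_j^*\delta k_j\big).
$$

Consequently,

$$
\delta o_\ell=D_\ell\delta h_\ell+\tilde u_\ell,\qquad
\tilde u_\ell=F_\ell^*\sum_{j>\ell}\tilde d_j+\Delta W_\ell^*\delta h_\ell .
$$

Put $\tilde V_m=\sum_{j>m}|\tilde d_j|$ and $T_m=L^{-1/2}\sum_{\ell>m}|\tilde u_\ell|$. Lemma B.2(b) and Cauchy–Schwarz give

$$
T_m\le(\tilde V_m[\tilde V]^m)^{1/2}+r[\delta h]^m. \tag{11}
$$

*Query and key terms.* We have $|\delta b_\ell|\le C|\delta h_\ell|\,|D_\ell^*\phi_\ell(x_\ell)|+C|\tilde u_\ell|$. By (7),

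$$
L^{-1/2}\sum_{\ell>m}|\delta b_\ell|\le Cr[\delta h]^m+CT_m. \tag{12}
$$

Up to a constant, this bounds the contribution of $\delta q$ and $\delta k$ to $\tilde V_m$.

*Terms containing $\delta x$.* Put $g_{\ell,t}=\sum_sa_{\ell,st}\delta h_{\ell,s}$ and $\zeta_\ell=\phi'_\ell(x_\ell)D_\ell g_\ell$. Then $|\delta x_\ell-\zeta_\ell|\le C|\tilde u_\ell|$, so replacing $\delta x_\ell$ by $\zeta_\ell$ changes $\tilde V_m$ by at most $CT_m$.

Fix a token and write $D_\ell g_\ell=|g_\ell|\gamma_\ell$. The $\gamma_\ell$ are independent standard Gaussians, independent of $\mathcal G$. Let $v_\ell\in\mathcal H$ be arbitrary unit vectors. Then

$$
\langle v_\ell,G_\ell^*\zeta_\ell\rangle=\mathbb E\big[\gamma_\ell\alpha_\ell\big(\phi_\ell'(x_\ell)-\phi_\ell'(z_\ell)\big)\big],\qquad
\alpha_\ell=|g_\ell|\,G_\ell v_\ell ,
$$

because the subtracted term has mean zero. Apply Lemma B.1(a) with (9), and take the supremum over the $v_\ell$. This gives $L^{-1/2}\sum_{\ell>m}|G_\ell^*\zeta_\ell|\le Cr[\delta h]^m$.

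Next, put $e_\ell'=|g_\ell|\,p_\ell v_\ell$. By (5) and Cauchy–Schwarz,

$$
L^{-1/2}\sum_{\ell>m}\langle v_\ell,B_\ell^*\zeta_\ell\rangle
\le r\,\Big\|L^{-1/2}\sum_{\ell>m}\gamma_\ell\phi_\ell'(x_\ell)e_\ell'\Big\|_2
\le Cr[\delta h]^m .
$$

For the last inequality, the sum with $\phi_\ell'(z_\ell)$ has orthogonal terms, and Lemma B.1(b) bounds the difference.

*Closing the estimate.* Combine these bounds with (11), and absorb $\tilde V_m$ by Young's inequality. Using also (10) and $|\delta x_\ell|\le C|\delta h_\ell|$, we get

$$
\tilde V_m\le Cr(1+[\delta h]^m)+C[\tilde V]^m,\qquad
|\delta h_m|\le1+C[\delta h]^m+\tilde V_m .
$$

Two applications of Lemma B.2(a), followed by (11) and (12), give

$$
|\delta h_m|\le C,\qquad \tilde V_0+T_0+L^{-1/2}\sum_\ell|\delta b_\ell|\le Cr. \tag{13}
$$

Thus all backward variables are bounded. Taking $r=0$ in (7) and (13) shows that

$$
h_\ell^0=\hat h_\ell^0,\qquad x_\ell^0=z_\ell^0,\qquad \delta b_\ell^0=0,\qquad
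\delta x_\ell^0=\phi_\ell'(z_\ell^0)D_\ell g_\ell^0. \tag{14}
$$

Since $\phi_\ell'$ is bounded and Lipschitz, (8) gives $\|\phi_\ell'(x_\ell)-\phi_\ell'(x_\ell^0)\|_4\le Cr^{1/2}$. Also $\|D_\ell g_\ell^0\|_4\le C$. Therefore

$$
|\delta x_\ell-\delta x_\ell^0|\le Cr^{1/2}+C|\delta h_\ell-\delta h_\ell^0| .
$$

Insert this into (10) and apply Lemma B.2(a) to obtain

$$
|\delta h_\ell-\delta h_\ell^0|\le Cr^{1/2}. \tag{15}
$$

### C.3. The gradient

The gradients in $w$, $E$ and $(W_\ell)_\ell$ satisfy both claimed bounds by (8) and (15). The gradients in $\Theta^Q$ and $\Theta^K$ have norm at most $Cr$ by (13).

It remains to treat $\nabla_\Theta f=L^{-1/2}\sum_{\ell,t}\delta x_{\ell,t}\,p_\ell h_{\ell-1,t}$, viewed as a random vector. Split

$$
\delta x_\ell=(\delta x_\ell-\zeta_\ell)+\big(\phi_\ell'(x_\ell)-\phi_\ell'(z_\ell)\big)D_\ell g_\ell+\phi_\ell'(z_\ell)D_\ell g_\ell .
$$

The first part contributes at most $CT_0\le Cr$. The second contributes at most $Cr^{1/2}$ by Lemma B.1(b). Both vanish at $\theta=0$.

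Given $\mathcal G$, the $\ell$-th summand of the third part is linear in $D_\ell$. These summands are therefore orthogonal across $\ell$, and so are their differences from their values at $\theta=0$. Each summand has norm at most $CL^{-1/2}$. Each difference has norm at most $CL^{-1/2}r^{1/2}$, by (8) and (15). This proves both gradient bounds.

Finally, $|\theta_k|\le R$ implies $|\theta_{k+1}|\le R+\eta C(R)(1+|y|)$. Induction on $k$ proves the last claim. ∎

## D. Proofs of Theorems 3.2, 3.3 and 4.1

Let $\mathcal J(\theta)$ be the Jacobian of $(f_1,\dots,f_n)$, and let $\mathcal K=\mathcal J(0)\mathcal J(0)^*$. For $\chi\in\mathbb R^n$, put $\Gamma_m(\chi)=\sum_i\chi_i\nabla_{U_m}f_i(0)$.

By (14), $f(0)=0$. Initial attention is uniform, because $Q^0_\ell$ and $K^0_\ell$ act on $\hat h$ as independent isonormal maps.

**Lemma D.1.** *The ranges of the operators $\Gamma_m(\chi)$ are orthogonal for different $m$. There is $\kappa>0$ such that, for all $\ell$ and $m$,*

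$$
\frac{\kappa|\chi|^2}{L}\le|\Gamma_m(\chi)|^2\le\frac{C|\chi|^2}{L},\qquad
\sum_{i,s}\big|\Gamma_m(\chi)h^0_{\ell-1,s}(\xi^i)\big|^2\asymp\frac{|\chi|^2}{L}.
$$

*In particular, $\mathcal K\succeq(\kappa\operatorname{tr}P/L)\,I$.*

*Proof.* All quantities are evaluated at $\theta=0$. Orthogonality follows from (14), and the upper bounds follow from Theorem 3.1.

Let $H_j$ be the Gram matrix of $(h^i_{j,t})_{i,t}$, and let $X_m$ be that of $(\chi_i\delta x^i_{m,t})_{i,t}$. The stream has orthogonal increments. Hence $H_j\succeq H_0$, and the cross-Gram matrix of depths $j$ and $j'$ is $H_{\min(j,j')}$.

We claim that $\operatorname{tr}(X_mH_0)\ge\kappa|\chi|^2$. By (10), $g^i_{m,t}$ equals $a_{m,1t}w^0$ plus a vector orthogonal to $w^0$. Keeping only the part that is linear in $D_mw^0$ gives

$$
\operatorname{tr}(X_mH_0)=\mathbb E\Big|\sum_{i,t}\chi_i\,\delta x^i_{m,t}\,\xi_t^i\Big|^2
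\ge\mathbb E\Big|\sum_{i,t}\chi_i\,a_{m,1t}\,\phi_m'(z^i_{m,t})\,\xi^i_t\Big|^2 .
$$

In an attention sublayer, the right side is $|\sum_i\chi_i\bar\xi^i|^2$, and Assumption 2 proves the claim.

In an MLP sublayer, it suffices to bound the matrix $\big(\mathbb E[\phi'(z^i_{m,1})\phi'(z^j_{m,1})]\big)_{ij}$ from below. The covariance of $(z^i_{m,1})_i$ lies in the compact set of matrices between $(\langle\xi^i_1,\xi^j_1\rangle)_{ij}$ and $CI$. Any covariance in this set is realized by $z^i=\langle\gamma,v_i\rangle$, with $\gamma$ standard Gaussian and the $v_i$ nonzero and pairwise non-parallel.

Suppose $\sum_i\alpha_i\phi'(\langle\cdot,v_i\rangle)\equiv0$, with $\alpha_1\ne0$, say. For each $j\ne1$, take a finite difference in a direction orthogonal to $v_j$ but not to $v_1$. All differences of $\phi'$ of order $n-1$ then vanish. So $\phi'$ is a bounded polynomial, hence constant, contradicting Assumption 1. The matrix is thus positive definite on the whole compact set, and the claim follows by continuity.

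Now $L|\Gamma_m(\chi)|^2=\operatorname{tr}(X_mH_{m-1})\ge\kappa|\chi|^2$. With $H=H_{\min(\ell,m)-1}$, Cauchy–Schwarz gives, for $\chi\neq0$,

$$
L\sum_{i,s}\big|\Gamma_m(\chi)h^i_{\ell-1,s}\big|^2=\operatorname{tr}(X_mH^2)
\ge\frac{(\operatorname{tr}X_mH)^2}{\operatorname{tr}X_m}\ge c|\chi|^2 .
$$

Finally, $\chi^\top\mathcal K\chi\ge\sum_{\ell,m}P_{\ell m}\langle\Gamma_\ell,\Gamma_m\rangle=\sum_mP_{mm}|\Gamma_m|^2$. ∎

At the point $\theta=\mathcal J(0)^*\chi$, we have $B_\ell=\sum_mP_{\ell m}\Gamma_m(\chi)$. The lemma gives, at this point,

$$
\mathcal D_\ell^2\asymp\frac{|\chi|^2}{L}\sum_mP_{\ell m}^2. \tag{16}
$$

### D.1. Proof of Theorem 3.2

Part 1 is (16) with $\chi=\eta y$.

For part 2, $\operatorname{tr}P=L$, so $\|P\|/L=1/r_{\rm eff}(P)$. Part 1 gives
$$
\mathcal D(1)^2\ge cL^{-2}\sum_{\ell,m}P_{\ell m}^2\ge c\|P\|^2/L^2 .
$$
Theorem 3.1 bounds $|\theta_j|$ for $j\le k$, and then (5) gives $\mathcal D(j)^2\le C\|P\|/L$.

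For part 3, use part 1 to choose $h$ with $|B^{(1)}_\ell h|\ge c$. By (14), conditionally on $\mathcal G$, the variable $B^{(1)}_\ell h$ is centered Gaussian with a variance $\sigma^2\le C$, and $\mathbb E\sigma^2\ge c^2$. The variable $z=U^0_\ell h$ is $\mathcal G$-measurable and has bounded variance. Hence, with probability bounded below, $(z,\sigma)$ lies in a fixed compact subset of $\mathbb R\times(0,\infty)$.

On that set, the function

$$
(z,\sigma)\mapsto\mathbb E_{\gamma\sim\mathcal N(0,1)}\big[\big(\phi(z+\sigma\gamma)-\phi(z)-\phi'(z)\sigma\gamma\big)^2\big]
$$

is continuous. It is positive because $\phi$ is not affine. It is therefore bounded below, which proves part 3. ∎

### D.2. Proof of Theorem 3.3

By Theorem 3.1, on the unit ball $\|\mathcal J(\theta)\|\le C_1$ and $\|\mathcal J(\theta)-\mathcal J(0)\|\le C|\theta|^{1/2}$. By Lemma D.1, $\kappa I\preceq\mathcal K\preceq C_1^2I$. Put $\eta_0=\min(1,C_1^{-2})$ and $\mathsf e_j=f(\theta_j)-y$.

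*Part 1.* We prove by induction that $|\mathsf e_j|\le(1-\kappa\eta/2)|\mathsf e_{j-1}|$ and $|\theta_j|\le C\rho_j$. Suppose both hold for $j<k$. Then

$$
|\theta_k|\le C_1\eta\sum_{j<k}|\mathsf e_j|\le C_1|y|\min(k\eta,2/\kappa)\le C\rho_k ,
$$

which is at most $1$ for small $\varepsilon_0$. The mean value theorem gives

$$
\mathsf e_k=\big(I-\eta\,\bar{\mathcal J}\,\mathcal J(\theta_{k-1})^*\big)\mathsf e_{k-1},
$$

where each row of $\bar{\mathcal J}$ is a gradient at a point between $\theta_{k-1}$ and $\theta_k$. For small $\varepsilon_0$,
$$
\|\bar{\mathcal J}\mathcal J(\theta_{k-1})^*-\mathcal K\|\le C\varepsilon_0^{1/2}\le\kappa/2 .
$$
Since $\|I-\eta\mathcal K\|\le1-\kappa\eta$, this closes the induction.

*Part 2.* We have $|o^0_{j,1}|\ge c$ in every sublayer. For attention, $|o^0_{j,1}|=|\bar h^0_{j-1}|\ge|\bar\xi|$. For an MLP, $|o^0_{j,1}|^2=\mathbb E\,\phi(z)^2$, where $z$ is centered Gaussian with variance in $[|\xi_1|^2,C]$.

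By (8), $|o_{j,1}|\asymp1$ at $\theta_k$ when $\varepsilon_0$ is small. Orthogonality then gives $|\hat h_{m,1}-\hat h_{\ell,1}|^2\asymp(m-\ell)/L$. By (7),
$$
\sum_{\ell<j\le m}|d_j|\le C\rho_k\sqrt{(m-\ell)/L},
$$
which is dominated by the Gaussian part for small $\varepsilon_0$.

*Part 3.* Put $\chi=-\eta\sum_{j<k}\mathsf e_j$. Then $|\chi|\le C\rho_k$ and

$$
|\theta_k-\mathcal J(0)^*\chi|\le C\rho_k^{3/2}.
$$

Moreover, $C_1|\theta_k|\ge|f(\theta_k)|\ge|y|-|\mathsf e_k|\ge c\rho_k$. Hence $|\chi|\asymp\rho_k$ for small $\varepsilon_0$.

For $P=J_g$, (16) gives $\mathcal D_\ell\asymp\rho_k/\sqrt g$ at the point $\mathcal J(0)^*\chi$. By (5), moving to $\theta_k$ changes $\mathcal D$ by at most $C\rho_k^{3/2}/\sqrt g$, and changes each $\mathcal D_\ell$ by at most $C\rho_k^{3/2}$. Since $J$ has at most two groups, both claims follow. ∎

### D.3. Proof of Theorem 4.1

For labels $ty$, differentiability gives $f(\theta_1)-ty=t(\eta\mathcal K-I)y+o(t)$. If $\eta\operatorname{tr}P>2L/\kappa$, Lemma D.1 gives $\eta\mathcal K-I\succ I$. This proves part 1.

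For part 2, summing the decreases gives $\sum_{j<k}|\theta_{j+1}-\theta_j|^2\le2\eta\mathcal L(0)=\eta|y|^2$. Thus $|\theta_k|^2\le k\eta|y|^2$. By (5),

$$
\mathcal D(k)^2\le\frac{C\|P\|}{L}\,k\eta|y|^2\le\frac{Ck|y|^2}{r_{\rm eff}(P)} .
$$

If $P$ is diagonal, then $B_\ell=P_{\ell\ell}^{1/2}\Theta_\ell$. Hence $\sum_\ell|B_\ell|\le(\operatorname{tr}P)^{1/2}|\theta_k|\le C|y|\sqrt{kL}$. ∎

## E. Proof of Theorem 3.4

Put $\tau=\eta y$ and take $\lambda_0\ge1$, so that $\tau\le\varepsilon_0^{1/2}$. We apply Appendix C in the coordinates with $\lambda=1$, so its constants do not depend on $\lambda$. Until the second step, $h$ means $h^0$.

### E.1. The query and key gradients after one step

Since $w^0=0$, the first step only sets $w=\tau h_{L,1}$. At this point $\theta_1$, define

$$
\beta_\ell=L^{-1/2}\delta b_\ell,\qquad
M=\sum_{\ell,s,t}\beta_{\ell,st}\;h_{\ell-1,s}\otimes h_{\ell-1,t}.
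$$

The gradients of $f$ in $Q_\ell$ and $K_\ell$, summed over $\ell$, are $K^0M^*$ and $Q^0M$. By (13), $\sum_\ell|\beta_\ell|\le C\tau$, so $|M|\le C\tau$. We show that $|M|\ge c\tau$.

Let $\mathcal I$ be the last $\lceil\varepsilon L\rceil$ sublayers, where $\varepsilon$ is a small constant and $\varepsilon L\ge8$. At $\theta_1$ we have $B_\ell=0$, $\Delta W_\ell=0$ and $x_\ell=z_\ell$. Thus $G_\ell^*\zeta_\ell=0$ and $D_\ell^*\phi_\ell(x_\ell)=0$. It follows that $|\tilde d_j|\le CL^{-1/2}|\tilde u_j|$ for $j\le L$, and

$$
\tilde u_{\ell,s}=\mathbf 1_{s=1}\,\tau L^{-1/2}o_{\ell,1}+\tilde u'_{\ell,s},\qquad
\tilde u_\ell'=F_\ell^*\sum_{\ell<j\le L}\tilde d_j .
$$

Let $T'=L^{-1/2}\sum_{\ell\in\mathcal I}|\tilde u_\ell'|$. Bessel's inequality gives
$$
T'\le C\sqrt\varepsilon\sum_{j\in\mathcal I}|\tilde d_j|\le C\sqrt\varepsilon\,(\tau\varepsilon+T').
$$
Hence $T'\le C\tau\varepsilon^{3/2}$ for small $\varepsilon$. Attention is still uniform, so (4) gives, in attention sublayers,

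$$
\beta_{\ell,st}=\mathbf 1_{s=1}\frac{\tau}{LS}\,\nu_{\ell-1,t}+\beta'_{\ell,st},\qquad
\sum_{\ell\in\mathcal I}|\beta_\ell'|\le C\tau\varepsilon^{3/2}.
$$

Let $\Pi$ project onto the span of the ranges of $F_j$ for $j\in\mathcal I$. For $\ell\notin\mathcal I$, $\Pi h_{\ell-1}=0$. For $\ell\in\mathcal I$, both $|\Pi h_{\ell-1}|$ and $|h_{\ell-1}-h_L|$ are at most $C\sqrt\varepsilon$. Therefore

$$
\Pi M=\frac\tau S\Big(\frac1L\sum_{\ell\in\mathcal I\text{ attention}}\Pi h_{\ell-1,1}\Big)\otimes\Big(\sum_t\nu_{L,t}\,h_{L,t}\Big)+O(\tau\varepsilon^2).
$$

The first factor is $L^{-3/2}\sum_{j\in\mathcal I}n_jF_jo_{j,1}$, where $n_j$ counts the attention sublayers after $j$. Its terms are orthogonal and $|o_{j,1}|\ge c$, so its norm is at least $c\varepsilon^{3/2}$. The second factor has inner product $|\nu_L|^2$ with $\bar h_L$, because $\sum_t\nu_{L,t}=0$. So its norm is at least $c$ for large $L$. Fixing $\varepsilon$ small enough gives $|M|\ge c\tau$.

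Since $\sum_t\beta_{\ell,st}=0$,

$$
|M|^2=\sum_{\ell,s,t}\beta_{\ell,st}\,\big\langle h_{\ell-1,s},\,M(h_{\ell-1,t}-h_{\ell-1,1})\big\rangle .
$$

Hence, for some $\ell,s,t$,

$$
\big|\big\langle h_{\ell-1,s},\,M(h_{\ell-1,t}-h_{\ell-1,1})\big\rangle\big|\ge c\tau. \tag{17}
$$

Because $|h_\ell-h_m|\le C\sqrt{|\ell-m|/L}$ and $|M|\le C\tau$, inequality (17) holds with a smaller $c$ in at least $cL$ attention sublayers.

### E.2. The logits after two steps

For small $\eta_0$, the residual $y'=y(1-\eta|h_{L,1}^0|^2)$ lies in $[y/2,y]$. Put $\mu=\lambda\eta y'\asymp\lambda\tau$. After the second step, every attention sublayer has

$$
Q=Q^0+\mu K^0M^*,\qquad K=K^0+\mu Q^0M .
$$

The gradients in $E$, $(W_\ell)_\ell$ and $\Theta$ are linear in $w$, so Theorem 3.1 bounds them by $C\tau$ at $\theta_1$. Thus at $\theta_2$ we have $r_0\le C\tau^2$ and $r\le C(\tau+\lambda\tau^2)$.

Let $\mathcal H_0$ be the closed span of the ranges of $E^0$ and all $F_j$. It contains $\hat h$ and the ranges of $M$ and $M^*$. On $\mathcal H_0$, the operators $Q^0$ and $K^0$ are isometries with orthogonal ranges. Hence $\langle Q\hat h_s,K\hat h_t\rangle=2\mu\langle\hat h_s,M\hat h_t\rangle$.

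By (7) and (8), $|h-\hat h|\le Cr_0$ and $|\hat h-h^0|\le Cr$. Therefore

$$
b_{\ell,st}=2\mu\,\langle h^0_{\ell-1,s},Mh^0_{\ell-1,t}\rangle+O\big(\tau^2+\lambda\tau^2(\tau+\lambda\tau^2)\big).
$$

For large $\lambda_0$ and small $\varepsilon_0$, (17) gives $|b_{\ell,st}-b_{\ell,s1}|\ge c\lambda\tau^2$. The logits are bounded, so $|a_{\ell,st}-a_{\ell,s1}|\ge c\lambda\tau^2$. This proves the stated bound.

### E.3. The two-token example

For $S=2$, $\nu_{\ell,1}=(|h^0_{\ell,1}|^2-|h^0_{\ell,2}|^2)/4$. An attention sublayer adds the same amount to both squared norms. An MLP sublayer sends a squared norm $v$ to $v+L^{-1}\mathbb E\,\phi(\sqrt v\gamma)^2$, and this expectation is Lipschitz in $v$ on $[\min_s|\xi_s|^2,C]$. Hence $|\nu_{L,1}|\ge(1-C/L)^L|\nu_{0,1}|$ for large $L$. This is bounded below when the token norms differ. ∎

## F. Related Work

**Internal learning versus feature diversity.** Yang et al. (2024) identified the conflict for blocks with several layers, and Bordelon et al. (2024a) derived it for Transformers by dynamical mean-field theory. Chizat (2025) gives the phase diagram of residual scales for gradient descent without coupling across layers. Our starting point is the three-term decomposition and gradient-mismatch tradeoff of Anonymous (2026), which builds on Yao et al. (2025). The depth estimates for Transformers in that paper and in Yao et al. (2026) concern one update. Theorem 3.1 holds on whole parameter balls.

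**Keeping both properties.** The closest work is Zhou & Bordelon (2026), who also ask whether a training recipe can retain both properties in conventionally shaped networks. They obtain both by making the residual width proportional to the total number of hidden units, or by correlating the initialization within layers. Their evidence is mean-field calculation and experiment. Theorems 3.1–3.3 keep square matrices and independent initialization, and they are proved together with a converse.

**Coupling layers.** Mixing updates across depth is not a new algorithmic idea. Meng et al. (2026) average updates over windows of layers and interpret this as preconditioning. Our contribution is to determine which such couplings are stable and preserve internal learning at large depth. Tying whole blocks behaves differently: Wang et al. (2026) find that it requires inverse-depth scaling and loses feature diversity. Here the output matrices $W_\ell$ remain independent.

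**Techniques.** Operator representations of wide networks appear in Chizat et al. (2024) for linear networks. Versions with isonormal maps and their adjoints appear in Chaintron et al. (2026) and in arXiv:2612.28452, and we claim no novelty for Appendix A. Lemma B.1 combines the Gaussian contraction principle (Ledoux & Talagrand, 1991) with dyadic peeling. The passage from a nearly constant Jacobian to geometric convergence is standard (Oymak & Soltanolkotabi, 2019). The new ingredient is the depth-uniform estimate of Appendix C.
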